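# Limits of Deep Spectrum Cartography: Worst-Case Sensor Counts for Emitter Disaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep spectrum cartography recovers the radio map of $R$ emitters over $K$ frequency bins by modeling each emitter's spatial field with a generator of latent dimension $D$. Existing guarantees ask for about $R(K+D)$ sensors. Each sensor records $K$ numbers, so parameter counting suggests that about $D$ sensors should suffice when the spectra are known and have rank close to $R$. This work shows that the guarantees cannot be improved that far. Error is measured on the part of the emitter fields that linear unmixing of the complete map reveals.

We construct $0/1$ spectra of rank at least $0.99R$, and three-layer generators of polynomial size, with the following property. For every placement of $R^{1/5}D$ noiseless sensors, the least-squares criterion has a global minimizer with the true spectra and constant error. No deterministic sensing and reconstruction scheme avoids constant worst-case error with this many sensors.

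Conversely, for known spectra and bounded fields, $\min\{\Delta,\sqrt R\}D$ random sensors suffice up to logarithmic factors, where $\Delta$ measures spectral overlap. A second example, with $R$ superpolynomial in $\Delta$, needs $\Delta^{1-o(1)}D$ sensors. The exponent of $\Delta$ is therefore optimal, while that of $R$ lies between $1/5$ and $1/2$. Both examples are built from the two-query codes that underlie private information retrieval.

## I. Introduction

*Spectrum cartography* (SC) estimates received radio power over space and frequency from a few sensors. Shrestha, Fu, and Hong [1] proposed to learn a generator for the *spatial loss function* (SLF) of a single emitter, and to fit the data with a mixture of $R$ generated SLFs. They proved that every global minimizer of the resulting least-squares criterion, named DowJons, approximates the radio map. Their bound is governed by the number $R(K+D)$ of unknown parameters. The same order appears in the extensions to quantized data [2] and untrained priors [3]; see the recent account in [4].

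These analyses treat a sensor as one sample, although it supplies $K$ equations. This appears to leave much room for improvement. Suppose that the spectra are known. If they are linearly independent, the emitters can be separated at every sensor, and $R$ emitters cost about as many sensors as one. If the generator is linear, $D$ well-placed sensors determine the map whatever the spectra are. One might therefore expect about $D$ sensors to suffice for a deep generator too, as long as only a small fraction of the spectral dimensions is missing.

**Contributions.** We show that this expectation fails by a polynomial factor. The error measure throughout is the *disaggregation error* of Section II, and SLFs take values in $[0,1]$.

- **A Polynomial Lower Bound.** We construct spectra of rank at least $(1-\eta)R$, for any fixed $\eta>0$, and a generator for which DowJons has a global minimizer with constant error under any placement of $R^{1/5}D$ sensors. The data are noiseless, the model is exact, and the true spectra may be supplied. The same count is a worst-case lower bound for all deterministic schemes, including adaptive ones.

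- **The Optimal Dependence on Spectral Overlap.** For known spectra, we show that $\widetilde O(\min\{\Delta,\sqrt R\}D)$ random sensors suffice for all maps simultaneously. The factor $\Delta$ comes from treating each spectral channel on its own. A second construction, with $\log R=\Delta^{o(1)}$, needs $\Delta^{1-o(1)}D$ sensors. In the worst case, coupling the channels thus saves only a factor $\Delta^{o(1)}$.

- **A Gap Between Uniform and Per-Map Recovery.** For known spectra, a standard multiplicative-weights estimator reaches any constant accuracy on a fixed map with $\widetilde O(D)$ random sensors. The polynomial loss is the price of a guarantee that covers every minimizer or every map.

**Notation.** We write $[n]=\{1,\dots,n\}$. The $j$th column of $X$ is $X(:,j)$, and $C^\dagger$ is the pseudoinverse of $C$. The field with $p$ elements is $\mathbb F_p$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The notation $\widetilde O$ hides logarithmic factors in the problem parameters.

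## II. Problem Statement and Background

### A. Problem Setup and Signal Model

The region has $N=IJ$ cells. After unfolding, the radio map of [1] is
$$X_\natural=CS_\natural,\qquad C\in\mathbb R^{K\times R},\quad S_\natural\in\mathbb R^{R\times N}.$$
Column $r$ of $C$ is the spectrum of emitter $r$, and row $r$ of $S_\natural$ is its SLF. Sensors at $\Omega\subseteq[N]$ observe the columns $X_\natural(:,j)$ for $j\in\Omega$.

**Assumption 1 (Generator).** Each SLF is an output of a network
$$g(z)=\cdots\zeta_2(A_2\,\zeta_1(A_1z))\in[0,1]^N,\qquad z\in\mathbb R^D,\quad\|z\|_2\le q,$$
where $\zeta_i$ acts entrywise and is $\phi_i$-Lipschitz. We put $P=\prod_i\phi_i\|A_i\|_2$.

This is [1, Assumption 2] with bounded outputs, such as the sigmoid output layer used there provides. Let $\mathcal S$ be the set of $R\times N$ matrices whose rows are outputs of $g$, and put
$$H=D\log\big(3+2Pq\sqrt N\big).$$
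The latent ball has an $\varepsilon$-net with at most $(1+2q/\varepsilon)^D$ points. Hence there is a set $\mathcal G_0$ of at most $e^H$ outputs that approximates every output to within $N^{-1/2}$ in each entry.

For noiseless data, the DowJons criterion is
$$\min_{\widehat C,\ \widehat S\in\mathcal S}\ \sum_{j\in\Omega}\big\|X_\natural(:,j)-\widehat C\widehat S(:,j)\big\|_2^2. \tag{1}$$
With *known spectra*, $\widehat C$ is fixed to $C$.

**Definition 1 (Disaggregation Error).** For an estimate $\widehat X$ of $X_\natural$, let
$$\mathsf{Err}(\widehat X)=\frac{1}{RN}\big\|C^\dagger(\widehat X-X_\natural)\big\|_F^2 .$$

Let $\Pi=C^\dagger C$ be the orthogonal projector onto the row space of $C$. Then $\mathsf{Err}(C\widehat S)=\|\Pi(\widehat S-S_\natural)\|_F^2/(RN)$. This is the mean squared SLF error, with no charge for components that the complete map cannot see. If $C$ has orthonormal rows, it is the mean squared map error of [1], multiplied by $K/R$.

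**Definition 2 (Overlap).** The spectra have *overlap at most $\Delta$* if the row space of $C$ has an orthonormal basis whose vectors each have at most $\Delta$ nonzero entries.

In other words, the bins can be recombined into orthogonal channels that each involve at most $\Delta$ emitters. The separability condition of [1, Assumption 1] gives $\Pi=I$ and $\Delta=1$.

### B. Prior Art

For a single signal with a generative prior, the lower bounds of Liu and Scarlett [5] and of Kamath, Karmalkar, and Price [6] match the latent dimension up to logarithmic factors. For vector-valued samples, Chun and Adcock [7] give conditions under which the number of samples decreases in proportion to the number of channels. Adcock, Cardenas, and Dexter [8] give coherence-based guarantees for block sampling with generative priors. For sparse signals and subsampled Hadamard matrices, Błasiok et al. [9] show that uniform recovery costs an extra logarithmic factor.

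The closest antecedent of our method is the work of Briët, Dvir, and Gopi [10]. They relate slow uniform convergence of empirical means to the locally decodable codes of Katz and Trevisan [11].

### C. Challenges of Constructing a Hard Instance

A local decoder reads different pairs of code symbols for different message bits, and it combines them over a finite field. A radio sensor applies the same real matrix $C$ at every location. In addition, a constant value of $\mathsf{Err}$ requires errors in a constant fraction of all emitter–cell pairs. The construction below meets these three constraints.

## III. Proposed Construction

### A. Two-Query Codes

**Definition 3 (Code).** An *$(M,B,m,t)$-code* consists of:

- an abelian group $\Gamma$ of order $m$;
- shifts $w_1,\dots,w_t\in\Gamma$, with repetitions allowed, and labels $k(i)\in[t]$ for $i\in[M]$;
- linear maps $\sigma_y:\mathbb F_2^M\to\mathbb F_2^B$ for $y\in\Gamma$;
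- linear functionals $a_{i,y},b_{i,y}:\mathbb F_2^B\to\mathbb F_2$.

These must satisfy, for all $x\in\mathbb F_2^M$, $i\in[M]$, and $y\in\Gamma$,
$$a_{i,y}(\sigma_y(x))+b_{i,y'}(\sigma_{y'}(x))=x_i,\qquad y'=y+w_{k(i)}. \tag{2}$$

We call $\sigma_y(x)$ the *share* of $y$. We need shares that are much shorter than the message.

**Lemma 1.** For every sufficiently large integer $v$, there are codes with the following parameters.

(a) $m=2^{v+1}$, $t=2^v$, $M\le2^{201v}$, and $M/B\ge(199/150)^v/300$.

(b) $m=3^v$, $B=2(v+1)$, and $t=M=\lceil\exp(c\log^2v/\log\log v)\rceil$.

The proof is in Appendix A. Code (a) adapts the derivative-based retrieval of Woodruff and Yekhanin [12] and the multiplicity codes of Kopparty, Saraf, and Yekhanin [13]. Code (b) is the scheme of Dvir and Gopi [14], in a characteristic-two form; see also [15]. Shorter retrieval schemes are now known [16], but (b) already gives the optimal exponent of $\Delta$.

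### B. From Codes to Spectra and SLFs

Fix a code and $\eta\in(0,1/2]$. Let $T$ be the smallest power of two exceeding $t/(2\eta)$, so that $t<T\le t/\eta$. Let $h_0=\mathbf 1,h_1,\dots,h_{T-1}\in\{\pm1\}^T$ be the rows of a Hadamard matrix.

*Emitters.* Each $y\in\Gamma$ has a left group and a right group of $T$ emitters. Thus $R=2mT$. For $h\in\mathbb R^T$, let $[h]_y\in\mathbb R^R$ equal $h$ on the left group of $y$ and zero elsewhere. Define $[h]'_y$ in the same way for the right group.

*Spectra.* For each $y\in\Gamma$, the $0/1$ matrix $C$ has the rows
$$\Big[\tfrac{\mathbf 1+h_k}{2}\Big]_y\quad\text{and}\quad\Big[\tfrac{\mathbf 1+h_k}{2}\Big]'_y\qquad\text{for }k=0\text{ and }t<k<T,$$
$$\Big[\tfrac{\mathbf 1+h_k}{2}\Big]_y+\Big[\tfrac{\mathbf 1-h_k}{2}\Big]'_{y+w_k}\qquad\text{for }k\in[t].$$

*SLFs.* Take $L\ge1$, and let $N$ be a multiple of $LM$. Divide the cells equally among the *types* $(\ell,i)\in[L]\times[M]$. Given messages $x=(x^1,\dots,x^L)$, each in $\mathbb F_2^M$, we define a matrix $S^x\in\{0,1\}^{R\times N}$. At a cell of type $(\ell,i)$, the $p$th emitter in the left group of $y$ has the value
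$$\tfrac12\Big(1+h_{k(i)}(p)\,(-1)^{a_{i,y}(\sigma_y(x^\ell))}\Big). \tag{3}$$
Right groups use $b_{i,y}$ in place of $a_{i,y}$.

The pattern $h_{k(i)}$ directs the bit of a left group into the bin that it shares with the right group of $y+w_{k(i)}$. The two contributions cancel there exactly when $x_i^\ell=0$. One fixed matrix can therefore compare different pairs of shares at different cells.

**Lemma 2.** The construction has the following properties.

1. The matrix $C$ has rank $K=R-mt\ge(1-\eta)R$ and overlap at most $2T$.
2. If $D\ge1+\lceil\log_2R\rceil+LB$, there is a three-layer generator satisfying Assumption 1 such that $S^x\in\mathcal S$ for all $x$. Its size and $Pq$ are at most $(RND)^c$.
3. At every cell $j$ of type $(\ell,i)$, reading $x_i^\ell$ as $0$ or $1$,
$$\big\|\Pi(S^x-S^0)(:,j)\big\|_2^2=\frac R4\,x_i^\ell. \tag{4}$$

The proof is in Appendix B.

### C. The Lower Bound

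**Theorem 1 (Lower Bound).** Fix $\eta\in(0,1/2]$. There are two infinite families of matrices $C\in\{0,1\}^{K\times R}$ of rank $K\ge(1-\eta)R$, with associated numbers $\rho$ and $D_0$:

(a) $\rho\ge R^{1/5}$ and $D_0\le R^c$;

(b) the overlap is at most $\Delta$, where $\Delta\to\infty$, $\rho=\Delta^{1-o(1)}$, and $D_0+\log R=\Delta^{o(1)}$.

For each such $C$ and each $D\ge D_0$, there is $N_0\le DR^c$ such that the following holds for every multiple $N$ of $N_0$. There are a three-layer generator satisfying Assumption 1, with size and $Pq$ at most $(RND)^c$, and a ground truth $S_\natural\in\mathcal S$, such that every $\Omega$ with $|\Omega|\le\rho D$ admits $S'\in\mathcal S$ with
$$CS'(:,j)=X_\natural(:,j)\ \text{ for all }j\in\Omega,\qquad\mathsf{Err}(CS')\ge\tfrac18 .$$
In particular, $(C,S')$ is a global minimizer of (1).

Moreover, every deterministic scheme that places at most $\rho D$ sensors, possibly adaptively, has error at least $1/32$ on some map $CS$ with $S\in\mathcal S$. This holds even if the scheme knows $C$ and $g$.

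The proof is in Appendix C. The bad minimizer uses the true spectra. It therefore survives any constraint that the true spectra satisfy, including nonnegativity. Taking $D=D_0$ and $N=N_0$ in (b) also shows that no sensor count polynomial in $H$, $\log R$, and $\log N$ can suffice in general.

**Remark 1 (Other Error Measures).** The solution set in [1, Definition 2] restricts only the norms of the spectra. We may thus replace $C$ by a real matrix with orthonormal rows and the same row space. The example then has relative map error $\|CS'-X_\natural\|_F^2/\|X_\natural\|_F^2\ge1/2$, since $\Pi S^0$ has all entries equal to $1/2$.

For the $0/1$ spectra, the mean power dominates the map, and this ratio is only $O(1/T)$. With nonnegative spectra, Theorem 1 concerns the recovery of the emitters. It does not assert a large unweighted relative map error.

**Remark 2 (Background Fields).** The ground-truth map in the proof is constant in space, but this is inessential. Replace $g(z)$ by $(g(z)+g'(z'))/2$, where $g'$ is any generator with outputs in $[0,1]^N$. Give each emitter an arbitrary $z'_r$, the same in both solutions. The latent dimensions add, and the error is divided by four.

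## IV. Recoverability Analysis

In this section the spectra are known and Assumption 1 holds. The sensor cells $j_1,\dots,j_n$ are independent and uniform in $[N]$, with $n\le N$.

### A. Recovery of All Maps

Covering all $R$ SLFs at once, as in [1], costs entropy of order $RH$. The next result shows that the factor $R$ can always be reduced to $\sqrt R$.

**Theorem 2 (Uniform Recoverability).** Let $C$ be a real matrix with overlap at most $\Delta$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $S,S'\in\mathcal S$ satisfy
$$\frac{\|\Pi(S-S')\|_F^2}{RN}\le\frac{64}{Rn}\sum_{l=1}^n\|\Pi(S-S')(:,j_l)\|_2^2+c\min\{\Delta,\sqrt R\}\,\frac{(H+\log R)\log^2(2N)+\log(1/\delta)}{n}.$$

The proof is in Appendix D. It locates the cells with large error by reading only a few emitters. This combines the subsampling idea of [11], the square-root estimation of quadratic forms found in [17], and a decomposition into level sets as in [18].

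For noiseless data and known spectra, every minimizer of (1) makes the first term zero. Hence $\widetilde O(\min\{\Delta,\sqrt R\}D/\varepsilon)$ sensors give error at most $\varepsilon$ for all ground truths at once. By Theorem 1(b), $\Delta$ cannot be replaced by $\Delta^{1-\gamma}$ for any $\gamma>0$, even at the cost of a polynomial in $H$, $\log R$, and $\log N$. By Theorem 1(a), $\sqrt R$ cannot be replaced by $R^{1/5-\gamma}$.

### B. Recovery of a Fixed Map

The parameter count is attainable if one may choose the estimator and asks only for success on each fixed map.

**Proposition 1.** For every $C$, there is an estimator from noiseless data such that every $S_\natural\in\mathcal S$ satisfies
$$\mathbb E\,\mathsf{Err}(\widehat X)\le\frac{H+2}{n}.$$

This is an application of the exponentiated-gradient method of Kivinen and Warmuth [19]; Appendix E gives the details. On the instances of Theorem 1(a), it reaches expected error $1/100$ with $O(D\log(RND))$ random sensors. Every deterministic scheme needs more than $R^{1/5}D$ sensors for that accuracy in the worst case.

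## V. Conclusion

With deep priors, overlapping spectra can make uniform emitter disaggregation polynomially more expensive than parameter counting predicts. For known spectra and bounded SLFs, the worst-case excess factor is linear in the overlap, up to subpolynomial and logarithmic factors. As a function of $R$ alone, it lies between $R^{1/5}$ and $\widetilde O(R^{1/2})$, and we have not determined the exact exponent. The hard instances are asymptotic and specially designed. They show that a guarantee of order $D$ for all minimizers must use more about the learned generator than its size, boundedness, and Lipschitz constant.

## Appendix A: Proof of Lemma 1

**Part (a).** Put $s=199v$, $d=v+2(s-1)$, and $e=299v$. For a polynomial $F$ over $\mathbb F_2$, define its Hasse derivatives $F_\mu$ by
$$F(y+U)=\sum_\mu F_\mu(y)U^\mu.$$
Index the message bits by pairs $(u,\mu)$, where $u\in\mathbb F_2^v$, $\mu\in\mathbb Z_{\ge0}^v$, and $|\mu|<s$. Then $M=2^v\binom{s+v-1}{v}\le2^{201v}$.

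*Encoding.* The polynomial
$$f^{u,\mu}(U)=\prod_{l=1}^v(1+u_l+U_l)(U_l^2+U_l)^{\mu_l}$$
has degree at most $d$. Its expansion at $u$ is $U^\mu$ plus terms of higher degree. Its expansion at any other point of $\mathbb F_2^v$ has only terms of degree greater than $|\mu|$.

The matrix of derivatives $(f^{u,\mu})_{\mu'}(u')$ is therefore unitriangular when ordered by $|\mu|$. So there is a polynomial $f$ of degree at most $d$, depending linearly on $x$, with $f_\mu(u)=x_{(u,\mu)}$ for all $(u,\mu)$.

Let $F$ be the homogenization of $f$ to degree $d$, with the new variable placed first. Identifying $\mu$ with $(0,\mu)$, we have $F_\mu(1,u)=x_{(u,\mu)}$. Take $\Gamma=\mathbb F_2^{v+1}$ and
$$\sigma_y(x)=(F_\nu(y))_{|\nu|<e},\qquad B=\binom{e+v}{v+1}.$$
The shift for the bit $(u,\mu)$ is $w=(1,u)$. Thus $t=2^v$.

*Decoding.* Let $y'=y+w$. Since $F_\mu$ is homogeneous of degree $d-|\mu|$, we can write
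$$F_\mu(\alpha y+\beta y')=\sum_{l=0}^{d-|\mu|}p_l\,\alpha^{d-|\mu|-l}\beta^l$$
with indeterminates $\alpha,\beta$. As $y+y'=w$, the required bit is $\sum_lp_l$.

Setting $\alpha=1$ shows that $p_l$ is the coefficient of $\beta^lU^\mu$ in $F(y+(\beta y'+U))$. It is thus a linear combination of the values $F_\nu(y)$ with $|\nu|=l+|\mu|$. Setting $\beta=1$ shows that it is also a linear combination of the values $F_\nu(y')$ with $|\nu|=d-l$. The coefficients do not depend on $x$.

The two orders add up to $d+|\mu|\le598v-3<2e$, so at least one is less than $e$. Assigning each $p_l$ to a share that determines it gives (2).

*Parameters.* We have $M\ge(398v)^v/v!$ and
$$B\le\frac{(300v)^{v+1}}{(v+1)!}\le300\,\frac{(300v)^v}{v!}.$$
This gives the stated ratio.

**Part (b).** We use Grolmusz's theorem [20], in the form used in [14]. For all large $v$, there are $M\ge\exp(c\log^2v/\log\log v)$ pairs $\gamma_i,\theta_i\in\mathbb Z_6^v$ such that
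$$\langle\gamma_i,\theta_i\rangle=0,\qquad\langle\gamma_l,\theta_i\rangle\in\{1,3,4\}\quad(l\ne i).$$
Discard pairs to obtain the stated value of $M$.

Let $\omega\in\mathbb F_4$ have order three. Take $\Gamma=\mathbb Z_3^v$, $k(i)=i$, and $w_i=\theta_i\bmod3$. Elements of $\mathbb Z_6$ are read modulo $3$ in exponents and modulo $2$ in coefficients. Define
$$\sigma_y(x)=\sum_lx_l\,\omega^{\langle\gamma_l,y\rangle}\,(1,\gamma_l)\in\mathbb F_4^{v+1}.$$
This share has $2(v+1)$ bits. It determines, linearly,
$$\varphi_i(y)=\sum_lx_l\big(1+\langle\gamma_l,\theta_i\rangle\big)\omega^{\langle\gamma_l,y\rangle}.$$

The terms with inner product $1$ or $3$ vanish. Replacing $y$ by $y+w_i$ multiplies the terms with inner product $4$ by $\omega$, and it fixes the term $l=i$. Hence
$$\varphi_i(y+w_i)+\omega\varphi_i(y)=(1+\omega)\,\omega^{\langle\gamma_i,y\rangle}x_i.$$
Divide by the nonzero coefficient of $x_i$, and apply an $\mathbb F_2$-linear map $\mathbb F_4\to\mathbb F_2$ that fixes $1$. This gives (2). ∎

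## Appendix B: Proof of Lemma 2

**Property 1.** The matrix has $K=2m(T-t)+mt=R-mt$ rows, and $mt/R=t/(2T)<\eta$. The rows with $k=0$ are the indicators of the groups. Doubling each other row and subtracting the relevant indicators shows that the row space is spanned by
$$[h_k]_y,\ \ [h_k]'_y\quad(k\notin[t]),\qquad\quad[h_k]_y-[h_k]'_{y+w_k}\quad(k\in[t]). \tag{5}$$
These $K$ vectors are orthogonal, because the $h_k$ are orthogonal and each map $y\mapsto y+w_k$ is a bijection. Each has at most $2T$ nonzero entries.

**Property 2.** Use the activation $\zeta(u)=\min\{\max\{u,0\},1\}$ in every layer, and take $q=\sqrt D$. The latent vector of an emitter lies in $\{0,1\}^D$. It lists a constant $1$, the binary index of the emitter, its $L$ shares, and then zeros. The constant is copied through the hidden layers and supplies the biases.

For each emitter $r$, the first layer computes the indicator $\iota_r$ that the index equals $r$. This is $\zeta$ applied to one minus the number of mismatched index bits.

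For each emitter $r$ and cell $j$, let $u_{rj}$ be the integer sum of the share bits that occur in the functional in (3). The first layer also computes $\zeta(u_{rj}-l)$ for $0\le l<B$. We have
$$u_{rj}\bmod2=\sum_{l=0}^{B-1}(-1)^l\zeta(u_{rj}-l).$$
The value $f_{rj}$ in (3) is this parity or its complement. It is therefore a linear function of the first layer.

The second layer computes $\zeta(f_{rj}+\iota_r-1)=f_{rj}\iota_r$. The third layer sums these values over $r$, which yields the required row of $S^x$. All widths are $O(RND)$, and all weights are $O(D)$ in magnitude. The bounds on the size and on $Pq$ follow.

**Property 3.** Fix a cell $j$ of type $(\ell,i)$ and put $k=k(i)$. Let $a_y,b_y\in\{0,1\}$ be the two summands in (2) for the message $x^\ell$, viewed as real numbers. Then $(a_y-b_y)^2=x_i^\ell$. By (3),
$$(S^x-S^0)(:,j)=-\sum_{y\in\Gamma}\big(a_y[h_k]_y+b_y[h_k]'_{y+w_k}\big).$$
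The inner product of this vector with $[h_k]_y-[h_k]'_{y+w_k}$ is $T(b_y-a_y)$, and the latter vector has squared norm $2T$. All other inner products with the basis (5) vanish. The squared norm of the projection is therefore
$$\sum_{y\in\Gamma}\frac{T^2(a_y-b_y)^2}{2T}=\frac{mT}{2}x_i^\ell=\frac R4x_i^\ell.\qquad∎$$

## Appendix C: Proof of Theorem 1

Apply the construction to a code from Lemma 1, and set
$$\rho=\frac{M}{4B},\qquad D_0=2\big(1+\lceil\log_2R\rceil+B\big),\qquad L=\Big\lfloor\frac{D-1-\lceil\log_2R\rceil}{B}\Big\rfloor.$$
For $D\ge D_0$ we have $L\ge D/(2B)$. Hence the number $N_0=LM$ of types is at least $2\rho D$. Use the generator of Lemma 2, and take $S_\natural=S^0$.

Let $|\Omega|\le\rho D$. Put $x_i^\ell=0$ if some sensor has type $(\ell,i)$, and $x_i^\ell=1$ otherwise. Take $S'=S^x$. By (4), the sensed columns of $S'-S_\natural$ lie in $\ker\Pi=\ker C$. At least half of the types contain no sensor, so (4) also gives $\mathsf{Err}(CS')\ge1/8$.

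Next, run a deterministic scheme on $CS_\natural$, and let $\Omega$ be the set of cells that it reads. On the corresponding map $CS'$, it reads the same cells and returns the same estimate. By the triangle inequality, its error on one of the two maps is at least $\frac14\cdot\frac18=\frac1{32}$.

It remains to check the parameters. For code (a),
$$4^{v+1}\le R\le4^{v+1}/\eta,\qquad\rho\ge(199/150)^v/1200.$$
Since $(199/150)^5>4$, we have $\rho\ge R^{1/5}$ for large $v$. Also $B\le M\le R^{101}$, which bounds $D_0$ and $N_0$.

For code (b), take $\Delta=2T$, so that $2M<\Delta\le2M/\eta$. For fixed $\eta$, the quantities $B$, $\log R$, and $D_0$ are all $O(v)$, and $v=\Delta^{o(1)}$. Thus $\rho=\Delta^{1-o(1)}$. Finally, $N_0\le DM\le DR$. ∎

## Appendix D: Proof of Theorem 2

We first treat one quadratic form on the finite net $\mathcal G_0$.

**Lemma 3.** Let $A\ne0$ be a positive semidefinite $R\times R$ matrix supported on a principal block of size $R_0$. Put $W=R_0\|A\|_F$. With probability at least $1-\delta$, the following holds for every $E=S-S'$ such that $S$ and $S'$ have rows in $\mathcal G_0$. The function $f(j)=E(:,j)^\top AE(:,j)$ satisfies
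$$\frac1N\sum_jf(j)\le\frac{16}{n}\sum_lf(j_l)+cW\,\frac{(H+\log R)\log^2(2N)+\log(1/\delta)}{n}.$$

*Proof.* The entries of $E$ lie in $[-1,1]$, so $0\le f\le W$.

*Step 1: Short descriptions of level sets.* Fix $\tau\in(0,W]$, and put $s=\lceil10W/\tau\rceil\le11W/\tau$. Draw $r_1,\dots,r_{2s}$ independently and uniformly from the block. With $e_r$ denoting a coordinate vector, define
$$u_j=\frac{R_0}{s}\sum_{i=1}^{s}E(r_i,j)e_{r_i},\qquad u'_j=\frac{R_0}{s}\sum_{i=s+1}^{2s}E(r_i,j)e_{r_i},\qquad Q(j)=u_j^\top Au'_j.$$
The two vectors are independent. On the block, each has mean $E(:,j)$ and covariance $\Sigma\preceq(R_0/s)I$. Thus $\mathbb EQ(j)=f(j)$, and
$$\operatorname{Var}Q(j)=2E(:,j)^\top A\Sigma AE(:,j)+\operatorname{tr}(A\Sigma A\Sigma)\le\frac{2Wf(j)}{s}+\frac{W^2}{s^2}\le\frac{\tau f(j)}5+\frac{\tau^2}{100}.$$

By Chebyshev's inequality, the event $Q(j)\ge2\tau$ has probability below $1/4$ when $f(j)<\tau$. It has probability above $3/4$ when $f(j)\ge4\tau$.

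Repeat the experiment $k$ times, where $k$ is the least odd integer with $k\ge8\log(2N)$. Let $V$ be the set of cells for which the event occurs in a majority of the repetitions. By Hoeffding's inequality, a cell in either of the two cases is misclassified with probability at most $e^{-k/8}\le1/(2N)$. Some outcome therefore gives
$$\{f\ge4\tau\}\subseteq V\subseteq\{f\ge\tau\}. \tag{6}$$

The set $V$ is determined by $2sk$ emitter indices and two elements of $\mathcal G_0$ for each index. It thus belongs to a family $\mathcal V_\tau$, independent of $E$ and of the sensors, with
$$\log|\mathcal V_\tau|\le\kappa/\tau,\qquad\kappa=22kW(2H+\log R).$$

*Step 2: Sampling the level sets.* Let $p(V)=|V|/N$, and let $\widehat p(V)$ be the fraction of the $n$ sensors that fall in $V$. Chernoff's inequality gives $\Pr[\widehat p(V)<p(V)/2]\le e^{-np(V)/8}$. Hence, for any $u>0$, we have $p(V)\le2\widehat p(V)+8u/n$ with probability at least $1-e^{-u}$.

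Put $\ell=\lceil\log_2(2n)\rceil$ and $\tau_i=2^{-i}W$ for $i\in[\ell]$. By a union bound, with probability at least $1-\delta$, all $i\in[\ell]$ and $V\in\mathcal V_{\tau_i}$ satisfy
$$p(V)\le2\widehat p(V)+\frac8n\Big(\frac{\kappa}{\tau_i}+\log\frac\ell\delta\Big). \tag{7}$$

Summing geometric series gives the pointwise inequalities
$$f\le4\tau_\ell+\sum_i4\tau_i\,\mathbb 1[f\ge4\tau_i],\qquad\sum_i\tau_i\,\mathbb 1[f\ge\tau_i]\le2f.$$
Combining them with (6) and (7) yields
$$\frac1N\sum_jf(j)\le\frac{2W}n+\frac{16}n\sum_lf(j_l)+\frac{32}n\Big(\ell\kappa+W\log\frac\ell\delta\Big).$$
Since $H\ge1$ and $k,\ell=O(\log(2N))$, the lemma follows. ∎

We now prove Theorem 2, assuming $C\ne0$. If $\sqrt R\le\Delta$, apply Lemma 3 to $A=\Pi$, for which $W\le R^{3/2}$.

Otherwise, write $\Pi=\sum_ib_ib_i^\top$ using the basis of Definition 2. Apply the lemma to each of these at most $R$ terms, with $W\le\Delta$ and failure probability $\delta/R$, and add the results. In both cases, dividing by $R$ gives the claim for matrices with rows in $\mathcal G_0$, with $16$ in place of $64$.

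For general $S,S'\in\mathcal S$, round their rows to $\mathcal G_0$. Each column of $\Pi(S-S')$ changes by a vector of squared norm at most $4R/N$. Apply $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$ once on each side of the inequality. This replaces $16$ by $64$ and adds a term $O(1/N)$, which is absorbed because $n\le N$. ∎

## Appendix E: Proof of Proposition 1

For each emitter $r$, let $\pi_{r,1}$ be the uniform distribution on $\mathcal G_0$. At step $l$, let row $r$ of $\widehat S_l$ be the mean of $\pi_{r,l}$. From the $l$th sensor, compute
$$\xi_l=\Pi\widehat S_l(:,j_l)-C^\dagger X_\natural(:,j_l)=\Pi(\widehat S_l-S_\natural)(:,j_l),$$
and update
$$\pi_{r,l+1}(f)\ \propto\ \pi_{r,l}(f)\exp\big(-2\xi_l(r)f(j_l)\big),\qquad f\in\mathcal G_0.$$
The estimate is $\widehat X=\frac1nC\sum_{l=1}^n\widehat S_l$.

Let $f_r\in\mathcal G_0$ approximate row $r$ of $S_\natural$ to within $N^{-1/2}$, and let $F$ have rows $f_r$. Since all values lie in $[0,1]$, Hoeffding's lemma gives
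$$\log\frac{\pi_{r,l+1}(f_r)}{\pi_{r,l}(f_r)}\ge2\xi_l(r)\big(\widehat S_l(r,j_l)-f_r(j_l)\big)-\frac{\xi_l(r)^2}2.$$

Because $\Pi$ is an orthogonal projector, $\langle\xi_l,(\widehat S_l-S_\natural)(:,j_l)\rangle=\|\xi_l\|_2^2$. Also,
$$2\langle\xi_l,(S_\natural-F)(:,j_l)\rangle\ge-\tfrac12\|\xi_l\|_2^2-\frac{2R}{N}.$$
The sum of the logarithms over $r$ is therefore at least $\|\xi_l\|_2^2-2R/N$. Their sum over both $r$ and $l$ telescopes and is at most $RH$. Hence
$$\sum_{l=1}^n\|\xi_l\|_2^2\le R(H+2).$$

Finally, $j_l$ is independent of $\widehat S_l$, so $\mathbb E\|\xi_l\|_2^2=R\,\mathbb E\,\mathsf{Err}(C\widehat S_l)$. The claim follows from the convexity of $\mathsf{Err}$. ∎
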